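\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Multivariate Noncentral $\chi^2$ Densities\\ with Exponentially Many Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A univariate noncentral $\chi^2$ density has at most two modes, and only one if it has $\nu\geq 2$ degrees of freedom. We determine how far the second statement extends to $p$ correlated noncentral $\chi^2$ variables of Wishart type. For every $p\geq 2$ and every real $\nu$ with $2\leq \nu<p+1$ we construct a joint density with at least $2^{p/32}$ modes. The condition $\nu<p+1$ is necessary, since the density is log-concave otherwise. When $\nu=p$, all proper marginals of our example are log-concave. A second construction, valid in the same range, gives at least $2^{p/(4\sqrt{\nu})}$ modes separated by arbitrarily deep valleys.

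{\bf Keywords:} distribution theory; log-concavity; multimodality; multivariate gamma distribution; noncentral Wishart distribution.

{\bf MSC2020 Classifications:} 60E05; 62H10; 33C70.
\end{abstract}

\section{Introduction}
Yu (2011) showed that the noncentral $\chi^2$ density has very few possible shapes. It is log-concave when there are at least two degrees of freedom. Below that threshold the worst that can happen is one extra mode. It is natural to hope for a similar classification of the joint density of $p$ correlated noncentral $\chi^2$ variables, where the threshold for log-concavity becomes $\nu=p+1$.

This note shows that no comparable bound on the number of modes is possible. For $2\leq\nu<p+1$, however close $\nu$ is to $p+1$, suitable correlations and noncentralities produce exponentially many modes, at a rate that does not depend on $\nu$. For fixed $\nu$, exponential growth in $p$ would follow from any one bimodal example by taking independent copies. The substance of the result is therefore the range $p\leq\nu<p+1$. There any $p-1$ of the variables have a log-concave density, so independence is of no help.

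The construction is geometric. Take $\nu=p$, and consider the squared distances from a standard normal point in $\R^p$ to $p$ anchors whose positions are subject to slight noise. Their joint density has a sharp ridge, coming from the hyperplane through the anchors. The height of the ridge is governed by a quartic polynomial. We place the anchors so that minimizing this polynomial amounts to solving $\zeta^{2^m}=1$, with $m$ proportional to $p$.

\section{Definitions}
Let $\Sigma$ be a positive definite and $\Omega$ a positive semidefinite $p\times p$ matrix. For real $\nu>p-1$, the noncentral Wishart law $W_p(\nu,\Sigma,\Omega)$ has a density on positive definite matrices proportional to
\begin{equation}
\label{wish}
(\det X)^{(\nu-p-1)/2}\, e^{-\tr(\Sigma^{-1}X)/2}\, F_\nu(\Sigma^{-1}\Omega\Sigma^{-1}X),
\end{equation}
where, in terms of zonal polynomials $C_\kappa$,
$$F_\nu(X)={}_0F_1(\nu/2;X/4)=\sum_{k=0}^\infty\sum_{|\kappa|=k}\frac{C_\kappa(X/4)}{(\nu/2)_\kappa\, k!}.$$
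The function $F_\nu$ depends only on the nonzero eigenvalues of its argument. If $W$ has this law and $S$ is symmetric with $\Sigma^{-1}+2S$ positive definite, then
\begin{equation}
\label{lap}
E e^{-\tr(SW)}=\det(I+2\Sigma S)^{-\nu/2}\exp\left\{-\tr\left[S(I+2\Sigma S)^{-1}\Omega\right]\right\}.
\end{equation}
Consequently $AWA^\top$ is noncentral Wishart with parameters $(\nu,A\Sigma A^\top,A\Omega A^\top)$ when $A$ has full row rank. See Muirhead (1982, Chapters 7 and 10) and, for non-integer $\nu$, Mayerhofer (2013).

A random vector $Y$ is {\it $p$-variate noncentral $\chi^2$} with $\nu$ degrees of freedom if $Ee^{-s^\top Y}$ equals the right side of (\ref{lap}) at $S=\diag(s)$, for all $s\in[0,\infty)^p$. For $\nu>p-1$ this says that $Y$ is distributed as the diagonal of $W$. Coordinates can be rescaled so that $\Sigma_{ii}=1$, and each $Y_i$ is then an ordinary noncentral $\chi^2$ variable. Concatenating independent vectors of this type with a common $\nu$ gives another one. When $\nu$ is an integer, each example below is the vector of squared row lengths of a $p\times\nu$ matrix whose columns are independent and normal with covariance $\Sigma$.

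All our joint densities are continuous on $[0,\infty)^p$, and topological terms applied to them are relative to this orthant. A {\it mode} is a strict local maximum. Given $T>1$, a set of modes is {\it $T$-separated} if every path joining two of them contains a point where the density is less than $1/T$ times its value at the lower of the two.

A {\it well} of a continuous function $U$ on an affine space is a nonempty compact set $B$ with $\min_B U<\min_{\partial B}U$. A well remains a well under any perturbation of $U$ that is uniformly small enough on $B$. We write $\|\cdot\|$ for the Frobenius norm.

\section{Relevant Literature}
Univariate log-concavity for $\nu\geq2$ goes back to Karlin (1968); see also Finner and Roters (1997). Yu (2011) found the critical noncentrality at which a second mode appears when $\nu<2$. Gaunt and Ouimet (2026) give log-concavity and log-convexity criteria for sums and differences of two independent noncentral gamma variables.

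The central multivariate law is due to Krishnamoorthy and Parthasarathy (1951). The noncentral law is needed for the power of simultaneous $\chi^2$ tests and for correlated fading channels. Royen (1995, 2016) gives series and integral representations for it. We have found no earlier lower bound on its number of modes.

The corresponding question for normal mixtures has received more attention. Ray and Lindsay (2005) reduce it to the height of the density over a ridge surface, and Am\'endola, Engstr\"om and Haase (2020) obtain many modes from nearly singular components. Our proof shares these two broad ideas, although its ridge has a different origin. We also borrow repeated squaring, a standard way to obtain exponential complexity from a few quadratic equations. The configuration in part (ii) of Lemma~\ref{wells} is of a kind familiar from Cayley--Bacharach theory (Eisenbud, Green and Harris 1996).

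\section{Main Results}
Put $n=p-1$. A {\it configuration} is a list $a=(a_0,\ldots,a_n)$ of points in some Euclidean space. For real weights $w_0,\ldots,w_n$ with sum one, negative values being allowed, define
$$\Cov_w(a,a')=\sum_i w_i a_i a_i'^\top-\Big(\sum_i w_ia_i\Big)\Big(\sum_i w_ia_i'\Big)^\top,\qquad \Phi_a(w)=\|\Cov_w(a,a)\|^2.$$
Translating the points does not change $\Phi_a$. If we take $a_0=0$ and use $w=(w_1,\ldots,w_n)$ as coordinates, then $\Phi_a$ depends only on the Gram matrix $K$ of $a_1,\ldots,a_n$:
\begin{equation}
\label{phi}
\Phi_a(w)=\Phi_K(w)\equiv\tr\left[(C(w)K)^2\right],\qquad C(w)=\diag(w)-ww^\top.
\end{equation}

\begin{lemma}
\label{wells}
Let $p\geq2$, and let $r,m$ be positive integers. Each of the following holds for some configuration $a$ of $p$ points.
\begin{itemize}
\item[i] $\Phi_a$ has $p$ disjoint wells.
\item[ii] $\Phi_a$ has $2^r$ disjoint wells, each containing a zero, provided $p\geq 1+r(r+1)/2$.
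\item[iii] $\Phi_a$ has $2^m$ disjoint wells, provided $p\geq 13m+5$.
\end{itemize}
\end{lemma}

Proposition~\ref{ridge} connects this quartic with the noncentral $\chi^2$. Given a positive definite $n\times n$ matrix $K$ and $\eps>0$, let $f_\eps$ be the $p$-variate density with $\nu$ degrees of freedom and
\begin{equation}
\label{par}
\Omega=\begin{pmatrix}0&0\\0&K\end{pmatrix},\qquad \Sigma=\mathbf{1}\mathbf{1}^\top+\eps^2\Omega,
\end{equation}
where $\mathbf 1$ is the vector of ones. Introduce affine coordinates $y=y(t,w)$ on $\R^p$ by
\begin{equation}
\label{coord}
y_0=t,\qquad y_i=t-2(Kw)_i+K_{ii},\quad i=1,\ldots,n.
\end{equation}
In the picture of Section~1, $w$ gives the barycentric coordinates of the projection of the normal point onto the hyperplane through the anchors.

\begin{proposition}
\label{ridge}
Let $p\geq2$ and $p\leq\nu<p+1$. There are constants $c_\eps>0$ such that
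$$\lim_{\eps\downarrow0}\ c_\eps\sup_t f_\eps(y(t,w))=e^{-w^\top Kw/2}\,\Phi_K(w)^{-(p+1-\nu)/4},$$
uniformly on compact subsets of $\{w:\Phi_K(w)>0\}$.
\end{proposition}

When $K$ is small the exponential factor is nearly constant, and wells of $\Phi_K$ become peaks of the density. This leads to the main theorem.

\begin{theorem}
\label{main}
Let $p\geq2$ and $2\leq\nu<p+1$. There is a $p$-variate noncentral $\chi^2$ density with $\nu$ degrees of freedom and at least $2^{p/32}$ modes. If in addition $\nu\geq p$, there is one with at least $\max\{p,\,2^{\lfloor (p-5)/13\rfloor}\}$ modes.
\end{theorem}

The upper limit on $\nu$ cannot be raised. The following complement is a quick consequence of published results, and we include it only to show this.

\begin{proposition}
\label{lc}
If $\nu\geq p+1$, every $p$-variate noncentral $\chi^2$ density with $\nu$ degrees of freedom is log-concave, and so has at most one mode.
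\end{proposition}

Applying Proposition~\ref{lc} to subvectors shows that the marginal densities in the most delicate case of Theorem~\ref{main} give no sign of multimodality.

\begin{corollary}
For $p\geq2$ and $p\leq\nu<p+1$, there is a $p$-variate noncentral $\chi^2$ density with $\nu$ degrees of freedom and at least $2^{p/32}$ modes, all of whose marginals of dimension less than $p$ are log-concave.
\end{corollary}

Theorem~\ref{main} says nothing about the depth of the valleys between the modes. We can make them as deep as we wish if we accept a smaller count, which is still superpolynomial in $p$.

\begin{theorem}
\label{deep}
Let $p\geq2$, $2\leq\nu<p+1$ and $T>1$. There is a $p$-variate noncentral $\chi^2$ density with $\nu$ degrees of freedom that has a $T$-separated set of at least $2^{p/(4\sqrt{\nu})}$ modes.
\end{theorem}

Section~5 contains the proofs. We do not obtain an upper bound on the number of modes when $\nu<p+1$. Our examples use nonzero $\Omega$ and nearly singular $\Sigma$, and we do not know whether a central density can have several modes.

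\section{Proofs}
We prepare two facts. The first concerns regularity. Suppose $\nu\geq2$ and $\nu>p-1$. In (\ref{wish}) substitute $X_{ij}=\sqrt{y_iy_j}\,R_{ij}$, where $R$ is a correlation matrix. Then
\begin{equation}
\label{corr}
(\det X)^{(\nu-p-1)/2}\,{\rm d}X=\Big(\prod_i y_i^{\nu/2-1}\Big)(\det R)^{(\nu-p-1)/2}\,{\rm d}R\,{\rm d}y.
\end{equation}
The measure in $R$ is finite, as the case $\Sigma=I,\ \Omega=0$ shows. Integrating out $R$, we see that the density of the diagonal is continuous on $[0,\infty)^p$. It also decays exponentially. Indeed, for nonnegative eigenvalues the $C_\kappa(X)$ with $|\kappa|=k$ are nonnegative with sum $(\tr X)^k$, while the minimum of $(\nu/2)_\kappa$ over such $\kappa$ with at most $p$ parts grows faster than exponentially in $k$. Hence $F_\nu(X)=O(e^{\eta\tr X})$ for every $\eta>0$.

The second fact is that, for positive semidefinite $p\times p$ matrices $M$ and $X$,
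\begin{equation}
\label{Flc}
X\mapsto F_\nu(MX)\quad\text{is log-concave when }\nu\geq p.
\end{equation}
To see this we use the hard edge limit for products of characteristic polynomials, which comes from the integrals of Kaneko (1993). The Laguerre case of Desrosiers and Liu (2014, Theorem 1.3), with $\beta=4$, states that for $X$ with eigenvalues $x_1,\ldots,x_p$,
$$F_\nu(X)=\lim_{N\to\infty}b_N\int\prod_{k=1}^N\Big[\lambda_k^{\nu-p}e^{-2\lambda_k}\prod_{i=1}^p\Big(\lambda_k+\frac{x_i}{4N}\Big)\Big]\prod_{j<k}(\lambda_k-\lambda_j)^4\,{\rm d}\lambda.$$
Here $b_N>0$ is free of $X$, and the integral is over $0<\lambda_1<\cdots<\lambda_N$. For $\nu\geq p$ and $x_i\geq0$ the integrand is jointly log-concave in $(\lambda,x)$. Marginals of log-concave functions are log-concave (Pr\'ekopa 1973), so $\log F_\nu$ is concave in $x$. A symmetric concave function of the eigenvalues is a concave function of the symmetric matrix (Davis 1957). Since $F_\nu(MX)=F_\nu(M^{1/2}XM^{1/2})$, we obtain (\ref{Flc}).

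\begin{proof}[Proof of Lemma~\ref{wells}]
A point can always be added without losing wells. Take $a_0=0$, append a unit vector orthogonal to all the $a_i$, and call its weight $x$. The new function is
$$\Phi_a(w)+2x^2\Big|\sum_{i=1}^n w_ia_i\Big|^2+x^2(1-x)^2.$$
If $B$ is a well of $\Phi_a$, then $B\times[-1/2,1/2]$ is a well of this function with the same minimum. In (ii) and (iii) it therefore suffices to treat the smallest $p$.

For part (i) take $K=I$ in (\ref{phi}). Then $\Phi_K$ vanishes exactly at $0$ and at the $n$ coordinate vectors. Small closed balls about these points are wells.

For part (ii) take the points of $\{0,1\}^r$ having at most two nonzero entries. The moments $\mu_j=\sum_iw_ia_{ij}$ and $\mu_{jk}=\sum_iw_ia_{ij}a_{ik}$, $j<k$, form a system of affine coordinates for the weights. In these coordinates
$$\Phi_a=\sum_j(\mu_j-\mu_j^2)^2+2\sum_{j<k}(\mu_{jk}-\mu_j\mu_k)^2,$$
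which has exactly $2^r$ zeros.

Part (iii) takes three steps. We find a quartic with $2^m$ wells, realize it on an affine subspace of weights, and then make departures from that subspace costly.

{\it Step 1.} Put $\tau_1=2$ and $\tau_j=0$ for $j>1$. For $u\in\mathbb{C}^m$, with the convention $u_{m+1}=1$, let
\begin{equation}
\label{U}
U(u)=\frac12\sum_{j=1}^m\left\{|u_{j+1}-u_j^2|^2+(\tau_j-|u_j|^2)^2\right\}+2\sum_{j<k\leq m}|u_j|^2|u_k|^2.
\end{equation}
Since $U\to\infty$ at infinity, its global minimizers form a nonempty compact set. Let $u$ be one of them. We have $U(1,0,\ldots,0)\leq3/2$, whereas $U\geq2$ whenever $u_1=0$. Thus $u_1\neq0$. If $u_j\neq0$ and $u_{j+1}=0$ for some $j<m$, replacing $u_{j+1}$ by $xu_j^2$ changes $U$ by $-x|u_j|^4+O(x^2)$ as $x\downarrow0$, contrary to minimality. So no $u_j$ vanishes.

Replacing every $u_j$ by $|u_j|$ strictly decreases $U$ unless $u_{j+1}$ and $u_j^2$ have the same argument for all $j\leq m$. Hence $u_1/|u_1|$ is a $2^m$-th root of unity. For any such root $\zeta$, the substitution $u_j\mapsto\zeta^{2^{j-1}}u_j$ preserves $U$, so every root occurs. The minimizers therefore fall into $2^m$ disjoint nonempty compact sets. Small closed neighborhoods of these sets are disjoint wells of $U$.

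{\it Step 2.} Identify $\mathbb{C}^m$ with $\R^{2m}$, and let $e_1,\ldots,e_m$ be the complex coordinate vectors. List $13m+5$ points $\beta_i$, with repetitions, in five groups. Each of the first four groups consists of the $2m+1$ points $0,\ e_j,\ \sqrt{-1}\,e_j$. The fifth consists of the $5m+1$ points $0$ and $\omega e_j$, where $\omega^5=1$. For weights $w$ on the whole list put
$$u_j=\sum_iw_i\beta_{ij},\qquad v_j=\sum_iw_i\beta_{ij}^2,\qquad s_j=\sum_iw_i|\beta_{ij}|^2,\qquad j=1,\ldots,m.$$
Each $\beta_i$ has at most one nonzero complex coordinate. Splitting the real matrix $\Cov_w(\beta,\beta)$ into $2\times2$ blocks, we get
\begin{equation}
\label{blocks}
\Phi_\beta(w)=\frac12\sum_{j=1}^m\left\{|v_j-u_j^2|^2+(s_j-|u_j|^2)^2\right\}+2\sum_{j<k\leq m}|u_j|^2|u_k|^2.
\end{equation}
Let $\mathcal L$ be the affine space of weights satisfying the following conditions:
\begin{itemize}
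\item[(a)] each group has total weight $1/5$;
\item[(b)] the sum of $w_i\beta_i$ over each group is $u/5$;
\item[(c)] $v_j=u_{j+1}$ and $s_j=\tau_j$ for $j=1,\ldots,m$.
\end{itemize}
Every $u\in\mathbb{C}^m$ comes from exactly one point of $\mathcal L$. Indeed, the first four groups are affine bases, so (a) and (b) determine their weights. In the fifth group, by discrete Fourier inversion, the five real weights at the points $\omega e_j$ correspond bijectively to their contributions to $(s_j,u_j,v_j)\in\R\times\mathbb{C}^2$. These contributions are prescribed by (b) and (c), and (a) fixes the weight at $0$. By (\ref{U}) and (\ref{blocks}), the restriction of $\Phi_\beta$ to $\mathcal L$ is $U$.

Let $\mathcal L_5$ be the projection of $\mathcal L$ onto the weights of the fifth group. It is an affine subspace of the hyperplane of total weight $1/5$, so it is the intersection of that hyperplane with the kernel of some matrix. Call the columns of this matrix $\xi_i$, and put $\xi_i=0$ for $i$ in the other groups. Under (a) and (b), the weights of the fifth group determine all the others. Hence $\mathcal L$ is also described by (a), (b) and
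\begin{itemize}
\item[(c$'$)] $\sum_iw_i\xi_i=0$.
\end{itemize}

{\it Step 3.} Let $\alpha_i\in\R^5$ be the coordinate vector that indicates the group of $i$. For $0<\delta<1$ our configuration is
$$a_i=(\alpha_i,\ \delta^2\beta_i,\ \delta^3\xi_i).$$
Then
\begin{align}
\nonumber
\Phi_a={}&\Phi_\alpha+2\delta^4\|\Cov_w(\alpha,\beta)\|^2+2\delta^6\|\Cov_w(\alpha,\xi)\|^2\\
\label{expand}
&+\delta^8\Phi_\beta+2\delta^{10}\|\Cov_w(\beta,\xi)\|^2+\delta^{12}\Phi_\xi.
\end{align}
Write the group totals as $\pi_k=1/5+z_k$, so that $\sum z_k=0$. We have
$$\Phi_\alpha=\sum_k\pi_k^2-2\sum_k\pi_k^3+\Big(\sum_k\pi_k^2\Big)^2=\frac4{25}+\frac15|z|^2+O(|z|^3).$$
The positive coefficient of $|z|^2$ is the reason for using five groups. It gives a neighborhood $\mathcal N=\{|z|<\eta\}$ of $\mathcal L$ on which $\Phi_\alpha\geq4/25$, with equality exactly when (a) holds. Given (a), the equation $\Cov_w(\alpha,\beta)=0$ is equivalent to (b), and $\Cov_w(\alpha,\xi)=0$ is equivalent to (c$'$). Thus, within $\mathcal N$, the function
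$$P=\Phi_\alpha-4/25+2\|\Cov_w(\alpha,\beta)\|^2+2\|\Cov_w(\alpha,\xi)\|^2$$
is nonnegative and vanishes exactly on $\mathcal L$. Put $V_\delta=\delta^{-8}(\Phi_a-4/25)$. By (\ref{expand}),
\begin{equation}
\label{pen}
V_\delta\geq\Phi_\beta+\delta^{-2}P\quad\text{on }\mathcal N,\qquad \lim_{\delta\downarrow0}V_\delta=U\quad\text{on }\mathcal L.
\end{equation}

Let $B\subset\mathcal L$ be a well from Step~1, and choose $c$ strictly between $\min_BU$ and $\min_{\partial B}U$. Let $D$ be a closed ball about zero in the directions of the weight space orthogonal to $\mathcal L$. Take $D$ so small that $B+D\subset\mathcal N$ and $\Phi_\beta>c$ on $\partial B+D$. On the compact set $B+\partial D$ the function $P$ has a positive minimum. For small $\delta$, (\ref{pen}) shows that $V_\delta>c$ on the whole boundary of $B+D$, while $V_\delta<c$ somewhere in $B$. The $2^m$ sets $B+D$ are therefore disjoint wells of $\Phi_a$.
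\end{proof}

\begin{proof}[Proof of Proposition~\ref{ridge}]
Put $\gamma=(p+1-\nu)/2\in(0,1/2]$, and let
$$\widetilde W=\begin{pmatrix}t&b^\top\\ b&G\end{pmatrix}\sim W_p\left(\nu,\ \diag(1,\eps^2K),\ \diag(0,K)\right).$$
Let $A$ be the matrix of the map $(x_0,\ldots,x_n)\mapsto(x_0,x_0-x_1,\ldots,x_0-x_n)$. Then $A\widetilde WA^\top$ has parameters (\ref{par}), and its diagonal entries are $t$ and $t-2b_i+G_{ii}$. By (\ref{coord}), the matrices with diagonal $y(t,w)$ are parametrized by $G$, through
$$b=Kw+\tfrac12 d(G-K),$$
where $d(\cdot)$ is the vector of diagonal entries. With this $b$, put $\rho(w,G)=b^\top G^{-1}b$. We have
\begin{equation}
\label{grad}
\rho(w,K)=w^\top Kw,\qquad \nabla_G\,\rho(w,K)=\diag(w)-ww^\top=C(w).
\end{equation}
By (\ref{wish}), the density of $\widetilde W$ is proportional to $[(t-\rho)\det G]^{-\gamma}e^{-t/2}Q_\eps(G)$, where
$$Q_\eps(G)=\exp\{-\tr(K^{-1}G)/(2\eps^2)\}\,F_\nu(\eps^{-4}K^{-1}G)$$
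for positive definite $G$, and $Q_\eps=0$ otherwise. The function $Q_\eps$ is log-concave by (\ref{Flc}).

We first describe $Q_\eps$ on the scale $G=K+\eps H$. Since $G\sim W_n(\nu,\eps^2K,K)$, the density of $H$ is
$$(\det G/\det K)^{(\nu-p)/2}\,h_\eps(H),$$
where $h_\eps(H)$ is a constant multiple of $Q_\eps(K+\eps H)$. This density is log-concave because $\nu\geq p$. By (\ref{lap}), $Ee^{-\tr(SH)}\to\exp\{2\tr[(SK)^2]\}$ for every symmetric $S$. So $H$ converges in law to a centered nondegenerate normal matrix, with density $h$ say, under which $\tr(SH)$ has variance $4\tr[(SK)^2]$.

Log-concave densities that converge in law to a continuous density converge uniformly (Cule and Samworth 2010, Proposition 2). Hence $h_\eps\to h$ locally uniformly. Because $h(0)>\max_{\|H\|=1}h(H)$, log-concavity of $h_\eps$ along rays now gives constants $c_1,c_2>0$ such that
\begin{equation}
\label{tail}
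h_\eps(H)\leq c_1e^{-c_2\|H\|}\quad\text{for all $H$ and all small }\eps.
\end{equation}

Interpret $x_+^{-\gamma}$ as zero for $x\leq0$. On the open orthant, $f_\eps(y(t,w))$ is a constant multiple of
\begin{equation}
\label{g}
g_\eps(t,w)=e^{-t/2}\int\Big(\frac{\det G}{\det K}\Big)^{-\gamma}\Big(\frac{t-\rho(w,G)}{\eps}\Big)_+^{-\gamma}h_\eps(H)\,{\rm d}H,
\end{equation}
the integral being over positive definite $G=K+\eps H$. Elsewhere $g_\eps=0$. The line $t\mapsto y(t,w)$ has direction $\mathbf 1$, so by continuity the boundary of the orthant does not affect the supremum of $f_\eps$ along it.

Let $\psi(x)=E(x-Z)_+^{-\gamma}$, with $Z$ standard normal. This function is positive and continuous on $\R$, with limits $\psi(\pm\infty)=0$. Consider a sequence $\eps\downarrow0$ and points $(t_\eps,w_\eps)$ with $t_\eps>0$ such that
$$w_\eps\to w,\qquad \sigma\equiv2\sqrt{\Phi_K(w)}>0,\qquad x_\eps\equiv\frac{t_\eps-w_\eps^\top Kw_\eps}{\eps}\to x\in[-\infty,\infty].$$
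We claim that
\begin{equation}
\label{claim}
g_\eps(t_\eps,w_\eps)\to e^{-w^\top Kw/2}\sigma^{-\gamma}\psi(x/\sigma).
\end{equation}
This suffices. Passing to subsequences bounds $\limsup\sup_tg_\eps(t,w_\eps)$ by $e^{-w^\top Kw/2}\sigma^{-\gamma}\max\psi$, and holding $x_\eps/\sigma$ at a maximizer of $\psi$ gives the matching lower bound. Since $w_\eps\to w$ is arbitrary, the convergence is locally uniform.

To prove (\ref{claim}), note that $C(w)\neq0$, and put $J=C(w)/\|C(w)\|$. By (\ref{grad}) there are $\eta,c_3>0$ such that the ball $\|G-K\|\leq\eta$ consists of positive definite matrices and, for small $\eps$, the derivative of $\rho(w_\eps,\cdot)$ in the direction $J$ is at least $c_3$ on this ball. We split (\ref{g}) at $\|H\|=\eta/\eps$.

For the outer part use (\ref{tail}). The integral of $[(t-\rho)_+\det G]^{-\gamma}$ over $G$ is, up to a constant, the integral of $(\det X)^{-\gamma}$ over positive definite $X$ with diagonal $y$. By (\ref{corr}), the outer part is at most a constant times
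$$\eps^{-\gamma-n(n+1)/2}\,e^{-c_2\eta/\eps}\,e^{-t_\eps/2}\prod_iy_i^{\nu/2-1}.$$
This tends to zero, because $\nu\geq2$ and we need only consider $0<y_i\leq t_\eps+O(1)$.

On the inner part, $\det G/\det K$ is bounded away from zero and tends to one pointwise. The singular factor in (\ref{g}) is $(x_\eps-R_\eps(H))_+^{-\gamma}$, where, by (\ref{grad}),
$$R_\eps(H)=\frac{\rho(w_\eps,K+\eps H)-\rho(w_\eps,K)}{\eps}\to\tr(C(w)H).$$
Thus the integrand converges almost everywhere to $(x-\tr(C(w)H))_+^{-\gamma}h(H)$, read as zero if $x$ is infinite. The integral of this limit is $\sigma^{-\gamma}\psi(x/\sigma)$.

It remains to justify passing to the limit. Write $H=zJ+H'$ with $H'$ orthogonal to $J$. For fixed $H'$, the inner part is an interval of values of $z$, on which $R_\eps$ increases at rate at least $c_3$. Separating the set where $0<x_\eps-R_\eps<1$, and using $3\gamma/2\leq3/4$, we find that over this interval
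$$\int(x_\eps-R_\eps)_+^{-3\gamma/2}e^{-c_2|z|/2}\,{\rm d}z\leq\frac{4}{c_3}+\frac{4}{c_2}.$$
Since $\|H\|\geq(|z|+\|H'\|)/2$, the singular factors, restricted to the inner part, are bounded in $L^{3/2}$ of the finite measure $e^{-c_2\|H\|}{\rm d}H$. They are therefore uniformly integrable, and by (\ref{tail}) the integrals converge. Finally, the factor $e^{-t_\eps/2}$ is at most one, and tends to $e^{-w^\top Kw/2}$ when $x$ is finite. This proves (\ref{claim}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
First let $p\leq\nu<p+1$, and suppose that a configuration of $p$ points has disjoint wells $B_1,\ldots,B_N$. Adding a small multiple of $I$ to its Gram matrix $K$ makes $K$ positive definite and preserves the wells. Since $\Phi_K$ is a nonzero polynomial, each $B_j$ has an interior point $w^{(j)}$ with
\begin{equation}
\label{ratio}
0<\Phi_K(w^{(j)})\big/\min_{\partial B_j}\Phi_K<1.
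\end{equation}
Multiplying $K$ by a small positive constant leaves these ratios unchanged, and brings $e^{-w^\top Kw/2}$ as close to one as we like on all the wells. The limit in Proposition~\ref{ridge} is then larger at $w^{(j)}$ than anywhere on $\partial B_j$. Define the disjoint closed sets
$$E_j=\{y(t,w):\ t\in\R,\ w\in B_j\}\cap[0,\infty)^p.$$
For small $\eps$, the density $f=f_\eps$ satisfies
\begin{equation}
\label{peak}
\sup_{\partial E_j}f<\max_{E_j}f,\qquad j=1,\ldots,N.
\end{equation}
The maxima exist because $f$ is continuous and vanishes at infinity.

To make them strict, consider $e^{\theta^\top y}f(y)$ for small $\theta$. By (\ref{wish}) this is proportional to another density of the same family: replace $\Sigma^{-1}$ by $\Sigma^{-1}-2\diag(\theta)$ and keep $\Sigma^{-1}\Omega\Sigma^{-1}$ fixed. Since $f$ decays exponentially, (\ref{peak}) persists. The function $\theta\mapsto\max_{E_j}\{\theta^\top y+\log f(y)\}$ is finite and convex near zero, hence differentiable almost everywhere there. Every maximizing $y$ is a subgradient, so for almost every small $\theta$ the maximizer on each $E_j$ is unique. By (\ref{peak}) these $N$ maximizers are modes. Parts (i) and (iii) of Lemma~\ref{wells} now give the second assertion of the theorem.

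For general $2\leq\nu<p+1$, put $q=\lfloor\nu\rfloor$, so that $2\leq q\leq p$. We have just constructed a $q$-variate density whose number of modes is at least
$$\max\{q,\ 2^{\lfloor(q-5)/13\rfloor}\}\geq2^{q/16}.$$
For $2\leq q\leq96$ the inequality holds because $q\geq2^{q/16}$, and for $q\geq96$ because $(q-17)/13\geq q/16$. Take $k=\lfloor p/q\rfloor$ independent copies, together with $p-kq$ independent central $\chi^2$ variables with $\nu$ degrees of freedom. A choice of one mode for each factor is a mode of the product. Since $kq\geq p/2$, there are at least $2^{p/32}$ modes.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{lc}]
When $\nu\geq p+1$ all three factors in (\ref{wish}) are log-concave, the last by (\ref{Flc}). Pr\'ekopa's theorem then applies to the diagonal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{deep}]
Again put $q=\lfloor\nu\rfloor$ and $k=\lfloor p/q\rfloor$. Let $r\geq1$ be the largest integer with $1+r(r+1)/2\leq q$. Repeat the proof of Theorem~\ref{main} in dimension $q$, using the $2^r$ wells from part (ii) of Lemma~\ref{wells}. Each well contains a zero. By perturbing the Gram matrix little enough, and choosing $w^{(j)}$ near that zero, we can make the ratios (\ref{ratio}) arbitrarily small. Thus (\ref{peak}) can be strengthened to $T\sup_{\partial E_j}f<\max_{E_j}f$, with unique maximizers as before.

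Form the same product density. Each of the $2^{rk}$ disjoint sets $E_{j_1}\times\cdots\times E_{j_k}\times[0,\infty)^{p-kq}$ has a unique maximizer, which is a mode. On the boundary of the set the density is less than $1/T$ times its value at that mode. A path from the lower of two such modes to the other must meet the boundary of the first set. So the modes are $T$-separated. Finally, $q\leq(r+1)(r+2)/2\leq3r^2$, and hence
$$rk\geq\sqrt{\frac q3}\cdot\frac{p}{2q}\geq\frac{p}{4\sqrt\nu},$$
which is the stated count.
\end{proof}

{\bf Remark.} A quartic in $p-1$ variables has at most $3^{p-1}$ disjoint wells: after a small generic linear perturbation each well contains a nondegenerate critical point, and B\'ezout's theorem applies. The exponential order in part (iii) of Lemma~\ref{wells} is therefore optimal, although we have not optimized the constant. Densities with more than exponentially many modes, if they exist, would require a different construction.

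\end{document}
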